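# Tight Worst-Case Query Bounds for Generalized Gini Elicitation in the Multiagent Knapsack Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many comparisons a Decision Maker must make before a near-optimal solution of a fair multiagent knapsack problem can be recommended, when her preferences follow a generalized Gini function with unknown weights. With $n$ agents, $p$ items, utilities in $[0,M]$ and largest Gini weight 1, Bourdache and Perny proved that $n\lceil\log_2(1/\delta)\rceil$ error-free comparisons of possibly fictitious utility vectors reduce the minimax regret to $\delta npM$. In the same model, we show that the optimal number of queries, in the worst case over instances with any number of items, is $\Theta\big(n\log(1+\frac1{n\sqrt\delta})\big)$ for all $n\ge2$ and $\delta\le2^{-12}$. A simple bisection strategy attains this order and asks at most $74/\sqrt\delta$ queries, whatever the number of agents. For fixed $n$ and $\delta\to0$, we also determine the leading constant: the optimum is $(1+o(1))\frac{n-1}2\log_2(1/\delta)$, half of what is needed when queries do not depend on the items. The strategy attaining this constant is not claimed to be computationally efficient.

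## 1 Introduction

Generalized Gini social evaluation functions (GSFs) are a standard way to balance equity and efficiency in collective decisions (Weymark 1981). They sort individual utilities and give larger weights to the worse-off agents. The weights express a value judgement of the Decision Maker (DM) and are usually learned by asking her to compare utility vectors. Since every comparison takes human effort, it matters how many are needed.

For the multiagent knapsack problem (MKP), Bourdache and Perny (2019, Proposition 4) proved that their strategy S2, which bisects individual weights, reaches a normalized regret $\delta$ within $n\lceil\log(1/\delta)\rceil$ queries. (Logarithms are in base 2.) They also observed that a strategy tailored to the instance does better in experiments, but obtained no bound for it. This leaves two questions. Must the number of queries grow with the number $n$ of agents? Can tailoring queries to the instance improve the worst case?

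We answer both in their model, where answers are error-free and the vectors compared need not be feasible. For $n\ge2$ and $\delta\le2^{-12}$, the worst-case query complexity is
$$\Theta\Big(n\log\Big(1+\frac1{n\sqrt\delta}\Big)\Big),$$
which stays bounded as $n$ grows. For $\delta\le1/n^2$, the best strategy whose queries ignore the items uses $(n-1)\log\frac1{n^2\delta}\pm O(n)$ queries. The best unrestricted strategy uses
$$\frac{n-1}2\log\frac1\delta\ \pm\ O\Big(n\sqrt{\log(1/\delta)}+n\log n\Big).$$
Thus tailoring saves exactly a factor of two as $\log(1/\delta)/\log n\to\infty$.

Section 2 fixes the model and Section 3 discusses earlier work. Section 4 presents a strategy whose cost is bounded independently of $n$. Section 5 proves the lower bounds, and Section 6 constructs the tailored strategy. Section 7 combines these results.

## 2 The Knapsack Problem and the Query Model

An instance of the MKP has $n\ge2$ agents, $p$ items with positive weights, and a capacity. Each agent gives each item a utility in $[0,M]$, and utilities are additive. Let $X\subseteq[0,pM]^n$ be the set of utility vectors of the subsets that respect the capacity. Writing $x_{(1)}\le\dots\le x_{(n)}$ for the sorted components of $x$, the DM maximizes
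$$f_\alpha(x)=\sum_{i=1}^n\alpha_ix_{(i)},\qquad\alpha\in A_0=\{\alpha:1=\alpha_1\ge\dots\ge\alpha_n\ge0\}.$$
The instance is known and $\alpha$ is hidden.

A *query* is a pair $x,y\in[0,M]^n$. The DM returns a true inequality $f_\alpha(x)\ge f_\alpha(y)$ or $f_\alpha(y)\ge f_\alpha(x)$, breaking ties arbitrarily. The *uncertainty set* $A\subseteq A_0$ is the polytope of weights consistent with her answers. The regret and the minimax regret are
$$\mathrm{Reg}_\alpha(x)=\max_{y\in X}f_\alpha(y)-f_\alpha(x),\qquad\mathrm{MMR}=\min_{x\in X}\max_{\alpha\in A}\mathrm{Reg}_\alpha(x).$$
Given $\delta\in(0,1)$, the goal is $\mathrm{MMR}\le\Delta=\delta npM$.

Let $Q(n,\delta)$ be the least number of adaptive queries that guarantees this goal on every instance with $n$ agents, the number of items being arbitrary. A strategy is *oblivious* if its queries depend only on $n,p,M,\delta$ and the previous answers. Its stopping test and its recommendation may use the whole instance. Let $Q_{\rm obl}(n,\delta)$ be the corresponding number for oblivious strategies. Since S2 is oblivious, the known result is
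$$Q(n,\delta)\le Q_{\rm obl}(n,\delta)\le n\lceil\log(1/\delta)\rceil.$$

## 3 Related Work

One line of work concerns elicitation by minimax regret (Wang and Boutilier 2003; Boutilier et al. 2006). Benabbou, Perny, and Viappiani (2017) elicit Choquet capacities by comparing simple profiles with constant ones, and our queries in Section 4 are of this kind. For combinatorial problems with rank-dependent aggregators, Benabbou, Leroy, and Lust (2023) give a heuristic that asks polynomially many queries. Cohen-Addad et al. (2025) optimize an unknown linear function exactly over any set system on $p$ elements with $\tilde O(p^2)$ comparisons, in the more restrictive model where only feasible sets are compared. We know of no earlier improvement of the bound of Bourdache and Perny, and of no lower bound in their model.

Another line concerns convex approximation. Bounded Lipschitz convex functions of one variable have metric entropy of order $\delta^{-1/2}$ (Bronshtein 1976). In fixed dimension $d$, such functions can be approximated by $O(\delta^{-d/2})$ affine pieces (Dudley 1974). These facts suggest our rates, but they count arbitrary bits, whereas a comparison only tests a half-space. Arya, da Fonseca, and Mount (2017) use a hierarchy of Macbeath regions to answer approximate polytope membership queries with optimal storage in time $O(\log(1/\delta))$, with an unspecified constant depending on the dimension. Section 6 borrows the idea of such a hierarchy. What we add is a hierarchy of grids with few levels, which can be searched with the optimal leading constant. Seidel and Adamy (2000) obtain a bound of a similar form for exact point location in the plane.

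## 4 Bisection of Tail Sums

For $0\le i\le n$, let $T_i(\alpha)=\sum_{j>i}\alpha_j$. With $x_{(0)}=0$, summation by parts gives
$$f_\alpha(x)=\sum_{i=0}^{n-1}T_i(\alpha)\,(x_{(i+1)}-x_{(i)}).\tag{1}$$
Let $U_i$ and $L_i$ be the maximum and minimum of $T_i$ over $A$. Put $\omega_i=U_i-L_i$ and $\omega=\max_i\omega_i$, noting that $\omega_0=\omega_1$ and $\omega_n=0$. Define a vector $\beta$ by $\beta_i=U_{i-1}-U_i$.

**Proposition 1.** *We have $\beta\in A_0$. If $\hat x$ maximizes $f_\beta$ over $X$, then $\mathrm{Reg}_\alpha(\hat x)\le\omega pM$ for all $\alpha\in A$.*

*Proof.* Each sequence $(T_i(\alpha))_i$ is convex and nonincreasing, so $(U_i)_i$ is too. Moreover $U_0=U_1+1$ and $U_n=0$. Hence $\beta\in A_0$, $T_i(\beta)=U_i$, and
$$0\le T_i(\beta)-T_i(\alpha)\le\omega\qquad(\alpha\in A,\ 0\le i\le n).\tag{2}$$
By (1), $0\le f_\beta-f_\alpha\le\omega pM$ on $X$. Thus every $y\in X$ satisfies $f_\alpha(y)\le f_\beta(y)\le f_\beta(\hat x)\le f_\alpha(\hat x)+\omega pM$. □

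This suggests bisecting tail sums rather than weights. We continue the numbering of strategies used by Bourdache and Perny.

**Strategy S4.** While $\omega>\delta n$, choose $i\in\{1,\dots,n-1\}$ with $\omega_i=\omega$. Set $\lambda=(L_i+U_i)/2$ and $c=M/(1+\lambda)$, and ask the DM to compare
$$x=c\,(0,\underbrace{\lambda,\dots,\lambda}_{i-1},\underbrace{\lambda+1,\dots,\lambda+1}_{n-i})\quad\text{and}\quad y=c\,(\lambda,\dots,\lambda).$$
When $\omega\le\delta n$, return $\hat x$.

Since $f_\alpha(x)-f_\alpha(y)=c\,(T_i(\alpha)-\lambda)$, the answer halves $\omega_i$. No width ever increases. Each step requires $2(n-1)$ linear programs. The knapsack problem is solved only once, by mixed integer programming (Ogryczak and Śliwiński 2003), and the extreme points of $A$ are never enumerated.

The analysis uses a discrete inequality of Landau–Kolmogorov type. Let $\rho_j=\max_A\alpha_j-\min_A\alpha_j$.

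**Proposition 2.** *For every uncertainty set, $\sum_{j=1}^n\rho_j\le\sqrt{8n\omega}$.*

*Proof.* If $\omega=0$, then $A$ is a point. Otherwise let $m=\lceil\sqrt{2n\omega}\,\rceil$. Extend all weight vectors by 1 at indices $j\le0$ and by 0 at indices $j>n$. By (2), the sums of $\alpha\in A$ and of $\beta$ over any interval of indices differ by at most $\omega$. As $\alpha$ is nonincreasing,
$$\frac1m\sum_{l=0}^{m-1}\beta_{j+l}-\frac\omega m\ \le\ \alpha_j\ \le\ \frac1m\sum_{l=0}^{m-1}\beta_{j-l}+\frac\omega m.$$
The steps $\beta_k-\beta_{k+1}$ are nonnegative and sum to 1. Each occurs at most $2l$ times in $\sum_j(\beta_{j-l}-\beta_{j+l})$, so this sum is at most $2l$. Therefore $\sum_j\rho_j\le m-1+2n\omega/m\le2\sqrt{2n\omega}$. □

**Proposition 3.** *S4 is oblivious and reaches $\mathrm{MMR}\le\delta npM$. Its number of queries is at most each of the following:*

*(a) $\sum_{k=1}^{n-1}\max\{0,\lceil\log\frac k{\delta n}\rceil\}$, which is at most $(n-1)\lceil\log(1/\delta)\rceil$;*

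*(b) $74/\sqrt\delta$;*

*(c) $(n-1)\log\frac1{n^2\delta}+75n$, provided that $\delta\le1/n^2$.*

*Proof.* The queries do not involve the items, and the regret bound follows from Proposition 1. Bound (a) holds because $\omega_i$ starts at $n-i$ and is halved whenever $i$ is queried.

For (b), fix $\tau>0$ and consider the phase during which $3\tau/4<\omega\le\tau$. Take the values $\rho_j$ at the start of this phase. Since $T_i-T_{i'}=\sum_{i<j\le i'}\alpha_j$ for $i<i'$, throughout the phase we have
$$|\omega_i-\omega_{i'}|\le\sum_{i<j\le i'}\rho_j.\tag{3}$$
An index has width greater than $3\tau/4$ when it is queried, and at most $\tau/2$ afterwards. Hence the indices queried during the phase are distinct. Write them as $i_1<\dots<i_k$ and put $i_{k+1}=n$.

For $l<k$, apply (3) just before the later of the queries on $i_l$ and $i_{l+1}$. For $l=k$, apply it just before the query on $i_k$, using $\omega_n=0$. In both cases $\sum_{i_l<j\le i_{l+1}}\rho_j>\tau/4$. These $k$ intervals are disjoint, so Proposition 2 gives
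$$k\le\frac4\tau\sqrt{8n\tau}=\sqrt{128\,n/\tau}.$$
The phases with $\tau=\delta n(4/3)^r$, $r\ge1$, contain all the queries. The total is therefore at most
$$\sqrt{128/\delta}\ \sum_{r\ge1}(3/4)^{r/2}<74/\sqrt\delta.$$

For (c), note that $\delta$ only affects the stopping test. By (b) applied to $1/n^2$, we have $\omega\le1/n$ after at most $74n$ queries. Each of the $n-1$ indices is then queried at most $\lceil\log\frac1{n^2\delta}\rceil$ more times. □

**Example 1.** *Let $\delta=0.05$. For 10 agents, the guarantee of S2 is 50 queries and (a) gives 30. For 1000 agents, the guarantee of S2 is 5000 queries and (b) gives 330.*

## 5 Lower Bounds on Knapsack Instances

A good knapsack can often be found while $\alpha$ remains imprecise. A lower bound therefore needs instances on which different weights force different decisions. In this section $M=1$.

**Paired instances.** Let $v^1,\dots,v^q\in[-\frac18,\frac18]^n$ satisfy $\sum_{i<n}|v^j_{i+1}-v^j_i|\le\frac12$ for every $j$. Define $b\in[\frac14,\frac34]^n$ by
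$$b_1=\frac14,\qquad b_{i+1}=b_i+\frac1q\sum_{j=1}^q|v^j_{i+1}-v^j_i|.$$
The *paired instance* has $p=2q$ items of weight 1, with utility vectors $b\pm v^j\in(0,1)^n$, and capacity $q$.

**Proposition 4.** *Consider a paired instance and $\alpha,\gamma\in A_0$. Let $J$ be the set of $j$ with $\langle\alpha,v^j\rangle\langle\gamma,v^j\rangle<0$. For all $x\in X$,*
$$\mathrm{Reg}_\alpha(x)+\mathrm{Reg}_\gamma(x)\ge\sum_{j\in J}\min\{|\langle\alpha,v^j\rangle|,|\langle\gamma,v^j\rangle|\}.$$

*Proof.* Adding items cannot increase a regret, so assume that exactly $q$ items are selected. Then $x=qb+\sum_j\sigma_jv^j$ with $\sigma_j\in\{-1,0,1\}$. By the choice of $b$, every such vector is nondecreasing, so $f_\alpha(x)=\langle\alpha,x\rangle$. Comparing with the solution that takes the better item of each pair gives
$$\mathrm{Reg}_\alpha(x)\ge\sum_j\big(|\langle\alpha,v^j\rangle|-\sigma_j\langle\alpha,v^j\rangle\big),$$
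and likewise for $\gamma$. All terms are nonnegative. For $j\in J$, at least one of $\sigma_j\langle\alpha,v^j\rangle$ and $\sigma_j\langle\gamma,v^j\rangle$ is nonpositive, which proves the claim. □

**Proposition 5.** *Let $1\le K\le n-1$ and $r\ge1$ be integers with $Kr\le1/(64\sqrt\delta)$. On some instance with $2Kr$ items, guaranteeing regret at most $\Delta$ requires at least*
$$K\big(\log(r+1)-\tfrac12\big)$$
*queries in the worst case, even if arbitrary yes/no questions are allowed. The same bound minus 1 holds for randomized procedures that succeed with probability at least $1/2$ for every $\alpha$.*

*Proof.* Let $m=\lfloor n/(K+1)\rfloor\ge n/(4K)$ and $I_k=\{km+1,\dots,(k+1)m\}$ for $0\le k\le K$. Put
$$\lambda_k(t)=1-\frac{k-1+t/r}K.$$
For $a\in\{0,\dots,r\}^K$, let $\alpha^a$ equal 1 on $I_0$, $\lambda_k(a_k)$ on $I_k$ for $k\ge1$, and 0 elsewhere. Then $\alpha^a\in A_0$. Take the paired instance defined by
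$$v^{k,l}=\tfrac18\big(\lambda_k(l-\tfrac12)\,\mathbf 1_{I_0}-\mathbf 1_{I_k}\big),\qquad1\le k\le K,\ 1\le l\le r.$$
These vectors have total variation at most $3/8$, and
$$\langle\alpha^a,v^{k,l}\rangle=\frac m{8Kr}\big(a_k-l+\tfrac12\big).$$
This number has absolute value at least $m/(16Kr)$. Its signs for $a$ and $a'$ differ for exactly $\|a-a'\|_1$ pairs $(k,l)$.

Say that $x$ *serves* $a$ if $\mathrm{Reg}_{\alpha^a}(x)\le\Delta=2\delta nKr$. If $x$ serves both $a$ and $a'$, Proposition 4 gives
$$\|a-a'\|_1\le\frac{64\,\delta nK^2r^2}m\le256\,\delta K^3r^2\le\frac K{16}.$$
The number of $e\in\mathbb Z^K$ with $\|e\|_1\le K/16$ is at most
$$\sum_{e\in\mathbb Z^K}16^{K/16-\|e\|_1}=2^{K/4}(17/15)^K\le2^{K/2}.$$
A deterministic procedure asking at most $q$ questions has at most $2^q$ outputs. It therefore serves at most $2^{q+K/2}$ of the $(r+1)^K$ vectors $a$, which gives the first bound. For a randomized procedure, some fixed choice of the random bits serves at least half of these vectors, which gives the second. □

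Against an oblivious strategy, the instance can be chosen after the queries. This doubles the leading term.

**Proposition 6.** *We have $Q_{\rm obl}(n,\delta)\ge(n-1)\big(\log\frac1{n^2\delta}-6\big)$.*

*Proof.* Fix $p=2$ and suppose that an oblivious strategy always succeeds within $q$ queries. Its first $q$ queries yield at most $2^q$ uncertainty sets covering $A_0$. Since MMR cannot increase when $A$ shrinks, each of them has $\mathrm{MMR}\le2\delta n$ on every two-item instance.

In the coordinates $\alpha_2,\dots,\alpha_n$, the volume of $A_0$ is $1/(n-1)!\ge n^{-(n-1)}$. Hence one of these sets contains vectors $\alpha,\gamma$ with $|\alpha_i-\gamma_i|\ge2^{-q/(n-1)}/n$ for some $i\ge2$. Take the paired instance defined by the single vector
$$v=\tfrac18\Big(\frac{\alpha_i+\gamma_i}2\,\mathbf 1_{\{1\}}-\mathbf 1_{\{i\}}\Big).$$
Proposition 4 gives $|\alpha_i-\gamma_i|/16\le4\delta n$. Thus $2^{-q/(n-1)}\le64n^2\delta$. □

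## 6 Queries Tailored to the Instance

We now divide the weight space into cells whose shapes follow the optimal value of the instance. Let $d=n-1$ and identify $\alpha$ with $a=(\alpha_2,\dots,\alpha_n)\in[0,1]^d$. The Euclidean norm is written $|\cdot|$.

Any half-space in these coordinates can be tested with one query. Since $\alpha_1=1$, it has the form $\langle u,\alpha\rangle\ge0$, and we may assume $\|u\|_\infty\le M/(2n+1)$. Let $y_i=2iM/(2n+1)$. Both $y$ and $y+u$ are nondecreasing vectors of $[0,M]^n$, so $f_\alpha(y+u)-f_\alpha(y)=\langle u,\alpha\rangle$.

**Local shapes.** For $x\in X$, let $\ell_x(a)=f_\alpha(x)/(npM)$, viewed as an affine function on all of $\mathbb R^d$. Its gradient has entries in $[0,1/n]$. Thus $h=\max_{x\in X}\ell_x$ is convex and 1-Lipschitz. Put $g(a)=h(a)+|a|^2/2$ and, for $t>0$,
$$D_c(v)=g(c+v)+g(c-v)-2g(c),\qquad B(c,t)=\{v:D_c(v)\le t\}.$$
The function $D_c$ is convex and even, with $|v|^2\le D_c(v)\le|v|^2+2|v|$. Hence $B(c,t)$ is an origin-symmetric convex body inside the ball of radius $\sqrt t$, and
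$$\lambda B(c,t)\subseteq B(c,\lambda t)\subseteq B(c,t)\qquad(0<\lambda\le1).\tag{4}$$

These bodies are functional analogues of Macbeath regions. The next two propositions adapt known overlap and counting properties of such regions (Ewald, Larman, and Rogers 1970; Arya, da Fonseca, and Mount 2023). We prove the versions that we need.

**Proposition 7.** *If $z-c\in\frac18B(c,t)$, then $\frac14B(c,t)\subseteq B(z,t)\subseteq4B(c,t)$.*

*Proof.* First assume only that $z-c\in\frac12B(c,t)$. Subtracting a supporting affine function from $g$ changes neither $D_c$ nor $D_z$, so suppose that $g\ge0$ and $g(c)=0$. Then $g\le t$ on $c+B(c,t)$. For $v\in\frac12B(c,t)$, both $z+v$ and $z-v$ lie in this set, so $D_z(v)\le2t$. By (4), $\frac14B(c,t)\subseteq B(z,t)$.

Under the stated assumption, this implies $c-z\in\frac12B(z,t)$. Exchanging $c$ and $z$ gives the other inclusion. □

The next proof uses exponential tilting, as in Klartag (2006). It also uses a standard fact on log-concave distributions (see Lovász and Vempala 2007, Section 5). If $Y$ is a real affine function of a random vector with log-concave density, and $Y$ has mean 0 and variance 1, then $\Pr(Y\ge0)\ge1/e$ and the density of $Y$ is at most 1. In particular,
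$$\Pr(Y\ge1/9)\ge1/e-1/9>1/4.\tag{5}$$

**Proposition 8.** *With $\Omega=[-1,2]^d$,*
$$\int_\Omega\frac{dc}{\operatorname{vol}B(c,\delta)}\le(140\,d^{3/2})^d\,\delta^{-d/2}.$$

*Proof.* For $y\in\mathbb R^d$, let $\varphi$ be the convex function $(g(a)-\langle y,a\rangle)/\delta$, shifted to have minimum 0. Let $\xi$ have density proportional to $e^{-\varphi}$, with mean $\mu(y)$ and covariance matrix $\Sigma(y)$. The density is locally Lipschitz with Gaussian decay, so integration by parts gives
$$\mathbb E\,\nabla\varphi(\xi)=0,\qquad\mathbb E\,\langle\nabla\varphi(\xi),\xi-b\rangle=d\quad(b\in\mathbb R^d).\tag{6}$$

Differentiating under the integral shows that $\mu$ has the positive definite Jacobian $\Sigma(y)/\delta$, so $\mu$ is injective. The first identity in (6) reads $y-\mu(y)=\mathbb E\nabla h(\xi)$, whence $|y-\mu(y)|\le1$. For every $c$, the map $y\mapsto c+y-\mu(y)$ thus sends the unit ball around $c$ into itself. By Brouwer's theorem, $\mu(y)=c$ for some $y$ in that ball. Hence $\mu$ is a diffeomorphism of $\mathbb R^d$, and $\mu^{-1}(\Omega)\subseteq[-2,3]^d$.

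Fix $c=\mu(y)$ and write $\Sigma_c=\Sigma(y)$. Let $b$ minimize $\varphi$. Convexity gives $\varphi(\xi)\le\langle\nabla\varphi(\xi),\xi-b\rangle$, so $\mathbb E\varphi(\xi)\le d$ by (6). The closed convex set $S=\{\varphi\le4d\}$ therefore has probability at least $3/4$.

Let $\mathcal E=\{\Sigma_c^{1/2}v:|v|\le1/9\}$. Then $c+\mathcal E\subseteq S$. Otherwise, separation would give a vector $u$ with $u^\top\Sigma_cu=1$ and $\langle u,a-c\rangle<1/9$ for all $a\in S$, contradicting (5). It follows that $D_c\le8d\delta$ on $\mathcal E$, so $\mathcal E/(8d)\subseteq B(c,\delta)$ by (4). Since the unit ball contains a cube of side $2/\sqrt d$,
$$\operatorname{vol}B(c,\delta)\ge(36\,d^{3/2})^{-d}\sqrt{\det\Sigma_c}.$$
Finally, the Cauchy–Schwarz inequality and the substitution $c=\mu(y)$ give
$$\int_\Omega\frac{dc}{\sqrt{\det\Sigma_c}}\le\Big(3^d\int_\Omega\frac{dc}{\det\Sigma_c}\Big)^{1/2}\le(3^d\,5^d\,\delta^{-d})^{1/2}.$$
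The result follows from $36\sqrt{15}<140$. □

**The tree of cells.** Set
$$\Lambda=\log(80d/\delta),\qquad R=\lceil\sqrt{\Lambda/3}\,\rceil,\qquad s=2^{-\Lambda/R},\qquad t_j=80d\,s^j,$$
so that $t_R=\delta$. The root, at depth 0, is $[0,1]^d$. For each cell $C$ at depth $j<R$, choose a point $c_C\in C$ and an origin-centred parallelotope $P_C$ such that
$$P_C\subseteq\frac s{64}B(c_C,t_j)\subseteq d\,P_C.\tag{7}$$
This is possible by Auerbach's lemma: in suitable linear coordinates, an origin-symmetric convex body lies between the $\ell_1$ and $\ell_\infty$ unit balls. Tile $\mathbb R^d$ by a grid of closed translates of $P_C$. The children of $C$ are its nonempty intersections with the tiles. The leaves are the cells at depth $R$.

The factor $s$ in (7) makes each child so small that the shape needed at the next level is nearly constant on it. A single grid per cell then suffices, and the cost of this extra refinement is paid only once over all levels.

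**Proposition 9.** *Every cell $C$ at depth $j$ satisfies*
$$C-C\subseteq\tfrac18B(z,t_j)\quad\text{for all }z\in C.\tag{8}$$
*The number $N$ of leaves is at most $\big(2^{R+23}d^{5/2}/(s\sqrt\delta)\big)^d$.*

*Proof.* At the root, every $v\in8(C-C)$ has $|v|\le8\sqrt d$, so $D_z(v)\le80d=t_0$. Suppose that (8) holds for $C$, and let $z$ belong to a child $C'$. By (7), Proposition 7 and (4),
$$C'-C'\subseteq2P_C\subseteq\frac s{32}B(c_C,t_j)\subseteq\frac s8B(z,t_j)\subseteq\frac18B(z,t_{j+1}).$$
This proves (8).

Let $\eta=s/(2048d)$ and, for $w\in\mathbb R^d$, let $E(w)=w+\eta B(w,\delta)$. Suppose that a cell $C$ at depth $j<R$ meets $E(w)$ at a point $z$. Then $z-w\in\frac18B(w,t_j)$ and, by (8), $z-c_C\in\frac18B(c_C,t_j)$. Two applications of Proposition 7, followed by (7), give
$$B(w,\delta)\subseteq B(w,t_j)\subseteq4B(z,t_j)\subseteq16B(c_C,t_j)\subseteq\frac{1024d}sP_C.$$
Hence $E(w)\subseteq w+\frac12P_C$, a set that meets at most $2^d$ tiles. By induction on the depth, $E(w)$ meets at most $2^{dR}$ leaves.

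For each leaf $C$, choose $z_C\in C$ and put $F_C=z_C+\frac\eta4B(z_C,\delta)\subseteq\Omega$. For $w\in F_C$, Proposition 7 gives
$$\tfrac14B(z_C,\delta)\subseteq B(w,\delta)\subseteq4B(z_C,\delta).$$
The first inclusion shows that $z_C\in E(w)$, so each $w$ lies in at most $2^{dR}$ of the sets $F_C$. The second shows that $\int_{F_C}dw/\operatorname{vol}B(w,\delta)\ge(\eta/16)^d$. Summing over the leaves and using Proposition 8, we obtain
$$N(\eta/16)^d\le2^{dR}(140\,d^{3/2})^d\delta^{-d/2}.$$
As $16/\eta=2^{15}d/s$ and $140\le2^8$, the bound follows. □

**Strategy S5.** We descend the tree by weighted binary search. Gilbert and Moore (1959) showed that, for positive weights $N_1,\dots,N_k$ with sum $N'$, there is an order-preserving binary tree whose $i$th leaf has depth at most $\log(N'/N_i)+2$. Given $k$ consecutive parallel slabs, one of which contains $a$, this tree identifies such a slab by half-space queries.

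At a cell $C$, treat the $d$ axes of its grid in turn. The part of $C$ lying in the slabs already selected is convex, so the slabs of the next axis that meet it are consecutive. Give each of these slabs a weight equal to the number of leaves below those children of $C$ whose tiles lie in it and in the slabs already selected. These weights are positive. Select a slab by the search above. After $d$ searches, a child containing the uncertainty set has been found, and we continue from it.

**Proposition 10.** *On every instance, S5 reaches $\mathrm{MMR}\le\delta npM$ with at most*
$$d\Big(\tfrac12\log\tfrac1\delta+2\sqrt{3\log(80d/\delta)}+\tfrac52\log d+26\Big)$$
*queries, where $d=n-1$.*

*Proof.* The final uncertainty set lies in a leaf $C$. Choose $z\in C$ and $x\in X$ with $\ell_x(z)=h(z)$. For $a=z+v\in C$, we have $v\in B(z,\delta)$ by (8). Since $h-\ell_x\ge0$ everywhere,
$$(h-\ell_x)(a)\le(h-\ell_x)(z+v)+(h-\ell_x)(z-v)\le D_z(v)\le\delta.$$
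Thus $\mathrm{Reg}_\alpha(x)\le\delta npM$ for every remaining $\alpha$.

There are $dR$ searches. The weight selected in one is the total weight in the next, starting from $N$ and ending at 1. Their costs therefore telescope to at most $\log N+2dR$. By Proposition 9, this is at most
$$d\Big(\tfrac12\log\tfrac1\delta+3R+\frac\Lambda R+\tfrac52\log d+23\Big).$$
Finally, $3R+\Lambda/R\le2\sqrt{3\Lambda}+3$. □

## 7 The Query Complexity

We can now state the main result.

**Theorem 1.** *Let $n\ge2$, $\delta\in(0,1)$ and $\Phi=n\log\big(1+\frac1{n\sqrt\delta}\big)$.*

*(i) If $\delta\le2^{-12}$, then $\Phi/400\le Q(n,\delta)\le Q_{\rm obl}(n,\delta)\le77\,\Phi$.*

*(ii) If $\delta\le1/n^2$, then, with absolute implied constants,*
$$Q_{\rm obl}(n,\delta)=(n-1)\log\frac1{n^2\delta}\pm O(n),$$
$$Q(n,\delta)=\frac{n-1}2\log\frac1\delta\pm O\Big(n\sqrt{\log(1/\delta)}+n\log n\Big).$$
*In particular, $Q_{\rm obl}/Q\to2$ when $\log(1/\delta)/\log n\to\infty$.*

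*Proof.* Let $\theta=1/(n\sqrt\delta)$, so that $\Phi=n\log(1+\theta)$.

(i) If $\theta\le1$, then $\log(1+\theta)\ge\theta$, and Proposition 3(b) gives $Q_{\rm obl}\le74n\theta\le74\Phi$. If $\theta\ge1$, Proposition 3(c) gives $Q_{\rm obl}\le2n\log\theta+75n\le77\Phi$.

For the lower bound, let $k=\lfloor1/(64\sqrt\delta)\rfloor$. Then $k\ge1$ and $k\ge n\theta/128$. Proposition 5, with $K=\min\{k,n-1\}$ and $r=\lfloor k/K\rfloor$, gives $Q\ge\frac K2\log(r+1)$. If $K=k$, this is at least $n\theta/256\ge\Phi/400$, because $\log(1+\theta)\le1.45\,\theta$. Otherwise $K=n-1\ge n/2$ and $r+1\ge\max\{2,\theta/128\}$. Then $1+\theta\le129(r+1)\le(r+1)^9$, so $Q\ge\Phi/36$.

(ii) The estimate of $Q_{\rm obl}$ follows from Propositions 3(c) and 6. The upper bound on $Q$ is Proposition 10. For the lower bound, take $K=n-1$ and $r=\lfloor1/(64K\sqrt\delta)\rfloor$, so that $r+1\ge\theta/64$. If $r\ge1$, Proposition 5 gives
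$$Q\ge(n-1)\Big(\tfrac12\log\tfrac1\delta-\log n-\tfrac{13}2\Big).$$
If $r=0$, the right-hand side is negative and the inequality is trivial. □

## 8 Conclusion

We have determined the worst-case number of comparisons for the fair MKP up to an absolute factor when $\delta\le2^{-12}$, and its leading term when $\log(1/\delta)/\log n\to\infty$. The upper bounds only use the fact that $X$ is a finite subset of $[0,pM]^n$. They therefore carry over to other fair optimization problems with bounded utilities. The lower bounds on $Q$ hold already for unit item weights and $O(\delta^{-1/2})$ items.

S4 is easy to implement, although we have not tested it experimentally. S5 establishes an asymptotic bound: its tree can be exponentially large in $n$, and its guarantee beats that of S4 only for very small $\delta$. It remains open whether the factor of two can be gained with a polynomial number of solver calls, and whether the term $n\sqrt{\log(1/\delta)}$ is necessary. We also do not know whether the same rates hold when only feasible knapsacks may be compared.

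## References

Arya, S.; da Fonseca, G. D.; and Mount, D. M. 2017. Optimal approximate polytope membership. In *Proceedings of SODA-17*. arXiv:1612.01696.

Arya, S.; da Fonseca, G. D.; and Mount, D. M. 2023. Economical convex coverings and applications. arXiv:2303.08349.

Benabbou, N.; Leroy, C.; and Lust, T. 2023. RIGA: A regret-based interactive genetic algorithm. arXiv:2311.06063.

Benabbou, N.; Perny, P.; and Viappiani, P. 2017. Incremental elicitation of Choquet capacities for multicriteria choice, ranking and sorting problems. *Artificial Intelligence* 246:152–180.

Bourdache, N., and Perny, P. 2019. Active preference learning based on generalized Gini functions: Application to the multiagent knapsack problem. In *Proceedings of AAAI-19*.

Boutilier, C.; Patrascu, R.; Poupart, P.; and Schuurmans, D. 2006. Constraint-based optimization and utility elicitation using the minimax decision criterion. *Artificial Intelligence* 170:686–713.

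Bronshtein, E. M. 1976. ε-entropy of convex sets and functions. *Siberian Mathematical Journal* 17:393–398.

Cohen-Addad, V.; d'Orsi, T.; Gupta, A.; Guruganesh, G.; Lee, E.; Paes Leme, R.; Panigrahi, D.; Pittu, M. R.; Schneider, J.; and Woodruff, D. P. 2025. Combinatorial optimization using comparison oracles. arXiv:2511.15142.

Dudley, R. M. 1974. Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory* 10:227–236.

Ewald, G.; Larman, D. G.; and Rogers, C. A. 1970. The directions of the line segments and of the r-dimensional balls on the boundary of a convex body in Euclidean space. *Mathematika* 17:1–20.

Gilbert, E. N., and Moore, E. F. 1959. Variable-length binary encodings. *Bell System Technical Journal* 38:933–967.

Klartag, B. 2006. On convex perturbations with a bounded isotropic constant. *Geometric and Functional Analysis* 16:1274–1290.

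Lovász, L., and Vempala, S. 2007. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms* 30:307–358.

Ogryczak, W., and Śliwiński, T. 2003. On solving linear programs with the ordered weighted averaging objective. *European Journal of Operational Research* 148:80–91.

Seidel, R., and Adamy, U. 2000. On the exact worst case query complexity of planar point location. *Journal of Algorithms* 37:189–217.

Wang, T., and Boutilier, C. 2003. Incremental utility elicitation with the minimax regret decision criterion. In *Proceedings of IJCAI-03*, 309–318.

Weymark, J. A. 1981. Generalized Gini inequality indices. *Mathematical Social Sciences* 1:409–430.
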